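# Minimax Regret for Keyword Optimization in Search-Based Advertising Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser with a daily budget $B$ decides, on each of $T$ days, how much to buy of each of $k$ keywords, and observes only the day's profit. For adversarial query sequences, Netzer [1] gave a regret lower bound of $\Omega(\min\{\sqrt{kT},T^{2/3}\})$. We show that the regret against the best fixed policy is much larger, and we determine it. For every fixed $k\ge2$, with daily profits in $[0,1]$, the minimax regret is
$$\tilde\Theta\Big(\min\big\{B^{(k-1)/4}\sqrt T,\ T^{k/(k+1)}\big\}\Big).$$
For large budgets and days of length proportional to $B$, the rate $T^{k/(k+1)}$ is tight up to a constant factor. We also show that for $k\ge T^{1/3}$, where the earlier bound stops at $T^{2/3}$, the regret is linear in $T$ for every budget.

# Chapter 1. Introduction

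## 1.1 Search-based advertising under a daily budget

In search-based advertising, an advertiser pays for queries that match its keywords until its daily budget runs out. Buying a keyword of low profit helps on a quiet day. On a busy day it may use up money that a later and better query needed. The advertiser can hedge by buying only a random fraction of each keyword's queries. We ask how much profit must be lost while learning the right fractions.

## 1.2 Keyword optimization

Rusmevichientong and Williamson [2] learn a keyword set when the traffic distribution is known and the click-through rates are not. They use *prefix* policies, which buy keywords in order of profit to cost, up to a cutoff.

Muthukrishnan, Pál and Svitkina [3] study the offline problem. In their scenario model, which allows correlated keywords, prefix policies can be far from optimal.

Netzer [1] introduced the online adversarial model that we use. Theorem 20 of [1] gives a regret lower bound of $\Omega(\sqrt{kT})$ for $k\le T^{1/3}$ and $\Omega(T^{2/3})$ for larger $k$. We know of no later improvement. That theorem is stated against the best fixed policy, and its proof considers algorithms that choose among the $k$ non-fractional prefixes. Corollary 3 of [1] gives an $O(\sqrt{kT\log k})$ upper bound by running EXP3 on those prefixes. This guarantee holds against the best such prefix. Our results show that it cannot hold against the best fixed policy.

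## 1.3 Related bandit problems

Auer et al. [4] prove the $\Omega(\sqrt{kT})$ bandit lower bound by hiding one slightly better arm among equal arms. Kleinberg and Leighton [5] use such a construction for posted prices. We follow the same plan, as does [1].

The exponent $k/(k+1)$ is that of Lipschitz bandits in dimension $k-1$ [6]. Rates of this form also occur in online contract design [7, 8]. Those lower bounds do not apply here, because our adversary chooses only a query sequence, which fixes the profits of all policies at once. In place of a local bump in the reward we use a ridge function. Our key estimate adapts the Parseval identity for ridgelets of Candès [9].

Chen, Han and Wang [10] show that choosing $K$ of $N$ arms under a non-polynomial link function has adversarial regret $\Theta_K(\min\{T,\sqrt{N^KT}\})$. This is the closest result to our bound for many keywords. Our advertiser has no cardinality constraint and may buy fractions, so we use an orthogonality argument of the kind behind statistical query lower bounds [11].

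## 1.4 Main results

Throughout, the profit of a day is at most 1.

In Chapter 2 we prove our main lower bound, Theorem 7. For large budgets it is $\Omega(T^{k/(k+1)}/k)$, so two keywords already force regret of order $T^{2/3}$, and three force $T^{3/4}$. The hard days have at most $4B+1$ queries, at most one of which is very valuable. If all keyword profits must be within a factor of two of each other, we still obtain $\Omega(T^{(k-2)/(k+1)}/k^3)$. We do not determine the exact exponent under that restriction.

In Chapter 3 we treat many keywords, with profits within a factor of two. For every budget and every fixed $\alpha>0$, the regret is $\Omega(T)$ when $k\ge T^\alpha$. When both the advertiser and the benchmark are restricted to prefixes, we extend the $\Omega(\sqrt{kT})$ bound of [1] from $k\le T^{1/3}$ to all $k\le T$.

In Chapter 4 we give two algorithms that match Theorem 7. The minimax rate is stated in Corollary 3.

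# Chapter 2. The Adversarial Keyword Optimization Problem

We build a distribution over days under which a whole cube of policies is essentially optimal. We then perturb it in favor of a hidden point of the cube. The main step is to show that no policy's daily profit says much about a random hidden point.

## 2.1 Model definition

There are $k\ge2$ keywords $w_1,\dots,w_k$ with unit costs and known profits $v_1\ge\dots\ge v_k>0$. The daily budget is an integer $B\ge1$. A *day* is a sequence $s$ of at most $L$ queries, each of them a keyword, where $L\ge B$. We normalize so that any $B$ or fewer queries of one day have total profit at most 1. The hard instance of [1] has this form once its profits are divided by $B$.

A *policy* is a vector $b\in[0,1]^k$. It *marks* each query of $w_i$ independently with probability $b_i$, and buys the marked queries in order until it has bought $B$. Let $f_s(b)$ be its expected profit on day $s$.

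The adversary fixes days $s_1,\dots,s_T$ in advance. On day $t$ the algorithm selects a policy $b^t$, possibly at random, and observes only its profit $r_t$. Its regret is
$$\max_b\sum_t f_{s_t}(b)-E\sum_t r_t .$$
Let $\mathcal R=\mathcal R(k,B,L,T)$ be the minimax regret for the worst profit vector.

In all our lower bounds the days are drawn independently from one distribution $P$, as in [1], and we bound $T\max_bE_Pf_s(b)-E\sum_t r_t$. This is the regret used in [1], and it is at most the average of the regret above. Our upper bounds hold for arbitrary sequences of days.

We write $d=k-1$. The letters $c$ and $C$ denote positive absolute constants.

## 2.2 Adversarial problem setting

Let $B\ge5$ and set
$$v_2=\dots=v_k=\frac1{2B},\qquad v_1=\frac1{2B}+\frac38 .$$
The base distribution $P_0$ draws three independent variables:

- a type, *short* or *long*, with equal probabilities;
- $z=(z_3,\dots,z_k)$, uniform in $[0,1/k]^{k-2}$;
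- $u$, uniform in $[1/4,1]$.

Given $z$, it draws independent queries $q_1,q_2,\dots$. Each is $w_i$ with probability $z_i$ for $i\ge3$, and is $w_2$ otherwise. (For $k=2$, omit $z$ and all integrals in dimension $k-2$.)

A short day is $q_1,\dots,q_B$. A long day is $q_1,\dots,q_{4B}$ with one query of $w_1$ inserted right after position $1+\lfloor (B-1)/u\rfloor$. Any $B$ queries of a day are worth at most $7/8$.

Given $z$, a policy $b$ marks each $q_j$ independently with probability
$$p_b(z)=b_2+\sum_{i\ge3}z_i(b_i-b_2).$$

The hidden point $\omega=(\omega_2,\dots,\omega_k)$ is uniform in $[1/2,3/4]^{d}$. We define $p_\omega(z)$ by the same formula, so $p_\omega(z)\in[1/2,3/4]$. We write $\operatorname{Avg}_\omega$ for the mean over $\omega$.

Fix $\varepsilon,\gamma\in(0,1]$ and let $h=\varepsilon/(13k)$. With $\Lambda(x)=\max\{0,1-|x|\}$, define
$$\Psi(x)=\frac h4\binom{2d}{d}^{-1}\sum_{j=-d}^{d}(-1)^j\binom{2d}{d+j}\Lambda\Big(\frac xh-j\Big).$$
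We use the Fourier transform $\hat\Psi(\theta)=\int\Psi(x)e^{-2\pi\mathrm i\theta x}dx$.

**Claim 1** *The function $\Psi$ is even and is supported in $[-1/8,1/8]$. It satisfies $\Psi(0)=h/4$, $|\Psi'|\le1/2$, and*
$$\int|\hat\Psi(\theta)|^2\,|\theta|^{2-k}\,d\theta\le\frac{k^2}{4}\pi^{k-2}h^{k+1}.$$

**Proof:** The function is linear between consecutive multiples of $h$. Its values at these points are at most $h/4$ in absolute value, and it vanishes outside $[-kh,kh]$. This gives all but the last assertion. By the binomial theorem,
$$\hat\Psi(\theta)=\frac{h^2}4\binom{2d}{d}^{-1}(2\sin\pi h\theta)^{2d}\,\hat\Lambda(h\theta).$$
We have $4^d/\binom{2d}d\le2d+1\le2k$ and $|\sin x|^{4d}\le|x|^{k-2}$. Hence
$$|\hat\Psi(\theta)|^2\le\tfrac14k^2h^4\,|\pi h\theta|^{k-2}\,|\hat\Lambda(h\theta)|^2.$$
Finally, $\int|\hat\Lambda(h\theta)|^2d\theta=h^{-1}\int\Lambda^2\le h^{-1}$. ∎

The perturbed distribution $P_\omega$ has density $1+g_\omega$ with respect to $P_0$, where
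$$g_\omega=-\gamma\,\mathbf 1[\text{long}]\,\Psi'(u-p_\omega(z)).$$
For every $z$ and every $\tau\in[0,1]$, integrating over $u$ on a long day gives
$$E_u\big[g_\omega\mathbf 1[u>\tau]\big]=\tfrac43\gamma\,\Psi(\tau-p_\omega(z)).\tag{1}$$
Taking $\tau=0$ shows that $E_ug_\omega=0$. Since also $|g_\omega|\le1/2$, $P_\omega$ is a probability distribution.

## 2.3 Analysis of the daily profits

Fix a policy $b$, and let it mark the whole infinite sequence $q_1,q_2,\dots$. Let $\nu$ be the position of the $B$-th mark and put
$$\hat p=\frac{B-1}{\nu-1}\in[0,1],$$
with $\hat p=0$ if $\nu=\infty$. On a long day, some budget is left when $w_1$ arrives exactly when $1+\lfloor(B-1)/u\rfloor<\nu$. This is equivalent to $u>\hat p$.

The variable $\hat p$ is Haldane's estimator for inverse binomial sampling [12]. We recall its moments.

**Claim 2** *Given $z$, the variable $\hat p$ has mean $p=p_b(z)$ and variance at most $p^2/(B-2)$.*

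**Proof:** The case $p=0$ is trivial. Otherwise $\Pr[\nu=n]=\binom{n-1}{B-1}p^B(1-p)^{n-B}$. Absorbing one or two factors into the binomial coefficient gives
$$E\,\frac{B-1}{\nu-1}=p,\qquad E\,\frac{(B-1)(B-2)}{(\nu-1)(\nu-2)}=p^2 .$$
The second identity implies $E\hat p^2\le\frac{B-1}{B-2}p^2$. ∎

Let $f_0(b)$ and $f_\omega(b)$ be the expected profits under $P_0$ and $P_\omega$, and let $E_0$ denote expectation under $P_0$. Define
$$G_\omega(b)=E_0\,\Psi(\hat p-p_\omega(z)).$$

**Claim 3** *Every policy satisfies $f_\omega(b)\le\frac12+\frac\gamma4|G_\omega(b)|$. If $h\ge4/\sqrt B$, then the policy $(1,\omega)$ satisfies*
$$f_\omega(1,\omega)\ge\frac12+\frac{\gamma h}{32}-\frac12e^{-B/4}.$$

**Proof:** Let $\xi\in\{0,1\}$ be the mark of the query $w_1$. The profit of a long day is
$$r=\frac N{2B}+\frac38\,\xi\,\mathbf 1[u>\hat p],\tag{2}$$
where $N$ is the minimum of $B$ and the number of marked queries in the day. Note that $N$ does not depend on $u$.

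Under $P_0$, the average of (2) over $u$ is at most $\frac12+\frac38\cdot\frac43(1-\hat p)=1-\hat p/2$. Equality holds if $\xi=1$ and $\hat p\ge1/4$, because then $\nu\le4B$ and $N=B$. Given $z$, a short day has expected profit $p_b(z)/2$. By Claim 2, the terms in $p_b(z)$ from the two types of day cancel. Thus $f_0(b)\le\frac12$ for every policy, and
$$f_0(b)\ge\tfrac12-\tfrac12\Pr[\hat p<\tfrac14]\quad\text{if }b_1=1.$$
By (1) and (2),
$$f_\omega(b)-f_0(b)=E_0[g_\omega r]=\frac{\gamma b_1}{4}G_\omega(b).\tag{3}$$
This proves the first assertion.

Now take $b=(1,\omega)$. By Claim 2, $E|\hat p-p_\omega(z)|\le\frac34(B-2)^{-1/2}\le B^{-1/2}$. Claim 1 then gives $G_\omega(b)\ge h/4-\frac12B^{-1/2}\ge h/8$.

The event $\hat p<1/4$ means that at most $B-1$ of $q_1,\dots,q_{4B-3}$ are marked. Since $p_\omega(z)\ge1/2$, Hoeffding's inequality bounds its probability by $e^{-(4B-3)/8}\le e^{-B/4}$. ∎

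## 2.4 Information theoretic bound

We first state the change of measure argument of [4] in a form that also serves in Chapter 3. Consider any family $P_\omega=(1+g_\omega)P_0$ with $|g_\omega|\le1/2$ and $E_0g_\omega=0$, and any prior on $\omega$. For a policy $b$ with daily profit $r$, let
$$I_\omega(b)=E_0\big[(E_0[g_\omega\mid r])^2\big].$$
By Jensen's inequality, this quantity can only grow if we condition on a variable that determines $r$.

**Lemma 4** *Suppose that every policy $b$ satisfies*

1. $\Pr_\omega\big[f_\omega(b)\le\max f_\omega-\Delta\big]\ge1/2$, *and*
2. $\operatorname{Avg}_\omega I_\omega(b)\le1/(8T)$.

*Then every algorithm has regret at least $\Delta T/4$ under some $P_\omega$.*

**Proof:** The law of $r$ under $P_\omega$ has density $1+E_0[g_\omega\mid r]$ with respect to its law under $P_0$. For $|x|\le1/2$ we have $-\ln(1+x)\le-x+x^2$. So the divergence of the two laws, with $P_0$ as the first argument, is at most $I_\omega(b)$.

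Let $Q_0$ and $Q_\omega$ be the laws of the whole history. By the chain rule,
$$KL(Q_0\|Q_\omega)\le\sum_tE_{Q_0}I_\omega(b^t).$$
As $Q_0$ does not depend on $\omega$, the average of the right side is at most $1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance between $Q_0$ and $Q_\omega$ is at most $1/4$.

Let $N_\omega\in[0,T]$ count the days with $f_\omega(b^t)\le\max f_\omega-\Delta$. The first condition gives $\operatorname{Avg}_\omega E_{Q_0}N_\omega\ge T/2$. Hence $\operatorname{Avg}_\omega E_{Q_\omega}N_\omega\ge T/4$. ∎

We return to the setting of Section 2.2. For a fixed policy $b$, let $\mathcal E$ be the event $3/8\le\hat p\le7/8$, and let $\kappa=\Pr[\mathcal E]$. Outside $\mathcal E$ we have $\Psi(\hat p-p_\omega(z))=0$ for every $\omega$.

**Lemma 5** *Every policy satisfies $\operatorname{Avg}_\omega G_\omega(b)^2\le\kappa\,\varepsilon^{k+1}/4000$.*

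**Proof:** For $(a_0,a)\in\mathbb R\times\mathbb R^{k-2}$ define
$$H(a_0,a)=E_0\big[\mathbf 1_{\mathcal E}\,\Psi(\hat p-a_0-\langle a,z\rangle)\big].$$
Then $G_\omega(b)=H(a_0,a)$ for $a_0=\omega_2$ and $a=(\omega_i-\omega_2)_{i\ge3}$. This substitution has Jacobian 1, so
$$\operatorname{Avg}_\omega G_\omega(b)^2\le4^{k-1}\iint H^2\,da_0\,da .$$

Put $\varphi_\theta(z)=E_0[\mathbf 1_{\mathcal E}\,e^{-2\pi\mathrm i\theta\hat p}\mid z]$, and note that $|\varphi_\theta(z)|^2\le\Pr[\mathcal E\mid z]$. Since $\Psi$ is even, the Fourier transform of $H$ in $a_0$ is $\hat\Psi(\theta)U_\theta(a)$, where
$$U_\theta(a)=k^{k-2}\int_{[0,1/k]^{k-2}}\varphi_\theta(z)\,e^{2\pi\mathrm i\langle\theta a,z\rangle}\,dz .$$
For $\theta\ne0$, Plancherel's theorem in the variable $\theta a$ gives
$$\int|U_\theta(a)|^2da=|\theta|^{2-k}k^{2(k-2)}\int|\varphi_\theta(z)|^2dz\le|\theta|^{2-k}k^{k-2}\kappa .$$
Plancherel's theorem in $a_0$ and Claim 1 now yield
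$$\operatorname{Avg}_\omega G_\omega(b)^2\le4^{k-1}k^{k-2}\kappa\cdot\frac{k^2}4\pi^{k-2}h^{k+1}=\kappa\,(4\pi)^{k-2}k^kh^{k+1}\le\frac{\kappa\,\varepsilon^{k+1}}{13^3k}.$$
Since $k\ge2$, we have $13^3k\ge4000$. ∎

**Lemma 6** *Every policy satisfies $\operatorname{Avg}_\omega I_\omega(b)\le\gamma^2\varepsilon^{k+1}/8$.*

**Proof:** Let $A_+$ be the event that the day is long, $\mathcal E$ holds and $u>\hat p$. Define $A_-$ in the same way with $u\le\hat p$. We define an observation $O$ that determines the profit.

Outside $A_+\cup A_-$, let $O$ record the bit $\mathbf 1[u>\hat p]$ together with the type, $z$, the queries $q_j$ and all marks. Here $E_0[g_\omega\mid O]=0$. On a short day this is because $g_\omega=0$. On a long day it follows from (1), from $E_ug_\omega=0$ and from $\Psi(\hat p-p_\omega(z))=0$. In particular, we are done if $\kappa=0$.

On $A_+\cup A_-$, let $O$ record only $\xi$ and which of the two events occurred. This determines the profit by (2), since $N=B$ there. The mark $\xi$ is independent of $g_\omega$ and $A_\pm$ jointly. By (1),
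$$E_0[g_\omega\mathbf 1_{A_\pm}]=\pm\tfrac23\gamma\,G_\omega(b).$$
Given $\hat p\in[3/8,7/8]$, the variable $u$ falls on each side of $\hat p$ with probability at least $1/6$. Thus $P_0(A_\pm)\ge\kappa/12$, and
$$I_\omega(b)\le\sum_\pm\frac{E_0[g_\omega\mathbf 1_{A_\pm}]^2}{P_0(A_\pm)}\le\frac{11\gamma^2G_\omega(b)^2}{\kappa}.$$
Lemma 5 completes the proof. ∎

## 2.5 Adversarial lower bound

Let $C_0=20800^2$. We make no attempt to optimize constants.

**Theorem 7** *Let $k\ge2$, $B\ge\max\{C_0k^2,4\ln T\}$ and $L\ge4B+1$. Then*
$$\mathcal R\ \ge\ \frac ck\,\min\Big\{T^{k/(k+1)},\ \Big(\frac{\sqrt B}{52k}\Big)^{(k-1)/2}\sqrt T\Big\}.$$
*In particular, $\mathcal R\ge\frac ckT^{k/(k+1)}$ whenever $B\ge C_0k^2T^{2/(k+1)}$ and $L\ge4B+1$.*

**Proof:** Put $\beta=\sqrt B/(52k)\ge400$ and choose
$$\frac1\varepsilon=\min\{\beta,\,400\,T^{1/(k+1)}\},\qquad\gamma=\min\{1,(T\varepsilon^{k+1})^{-1/2}\}.$$
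By Lemma 6, the second condition of Lemma 4 holds.

We have $h\ge1/(13k\beta)=4/\sqrt B$ and $\gamma\ge T^{-1/2}\ge e^{-B/8}$. Since $B\ge C_0$,
$$\frac{\gamma h}{32}\ge\frac{e^{-B/8}}{8\sqrt B}\ge Be^{-B/4}.\tag{4}$$
So Claim 3 gives $\max f_\omega\ge\frac12+\gamma h/64$.

Set $\Delta=\gamma h/128$. If $f_\omega(b)>\max f_\omega-\Delta$, then $|G_\omega(b)|>h/32$, again by Claim 3. By Lemma 5 and Markov's inequality, the probability of this event over $\omega$ is at most
$$\frac{1024\,\varepsilon^{k+1}}{4000\,h^2}\le44k^2\varepsilon^{k-1}\le44(4\varepsilon)^{k-1}<\frac12 ,$$
where we used $k^2\le4^{k-1}$ and $\varepsilon\le1/400$. This is the first condition of Lemma 4.

The regret is therefore at least $\Delta T/4=\gamma\varepsilon T/(6656k)$, and
$$\gamma\varepsilon T=\min\big\{\varepsilon T,\sqrt{T\varepsilon^{1-k}}\big\}\ge\min\big\{T^{k/(k+1)}/400,\ \beta^{(k-1)/2}\sqrt T\big\}.$$

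For the last assertion, $B\ge C_0k^2T^{2/(k+1)}$ implies $\beta\ge T^{1/(k+1)}$. It also implies $B\ge4\ln T$, because $T^{2/(k+1)}\ge2\ln T/(k+1)$. ∎

The ratio $v_1/v_k$ in this instance is of order $B$. A bounded ratio costs little in the exponent when $k$ is large.

**Corollary 1** *For all $k\ge2$ and $T$ there are a budget and profits with $v_1/v_k=7/4$ for which every algorithm has worst-case regret at least $c\,k^{-3}\,T^{(k-2)/(k+1)}$.*

**Proof:** Take $B=\lceil C_0k^2T^{2/(k+1)}\rceil$ and $L=4B+1$. Set $v_1=\frac1{2B}+\frac3{8B}$, and let a short day consist of $q_1$ alone.

In the proof of Claim 3 the two types of day still cancel. The base value $\frac12$ becomes $\frac14+\frac1{4B}$, the right side of (3) is divided by $B$, and the error term is still at most $\frac12e^{-B/4}$. Lemmas 5 and 6 are unchanged. By (4), the proof of Theorem 7 goes through with $\Delta/B$ in place of $\Delta$. ∎

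# Chapter 3. Optimization over Many Keywords

Theorem 7 needs a budget that is large compared with $k$. The bounds of this chapter do not. Throughout, $v_1=1/B$ and $v_2=\dots=v_k=1/(2B)$.

## 3.1 Arbitrary policies

**Theorem 8** *Let $B\ge1$, and let $m\ge1$ be an integer with $n=\lfloor(k-1)/(2m)\rfloor\ge1$. If $L\ge(2m+1)B$, then*
$$\mathcal R\ge c\,2^{-m}\min\Big\{T,\sqrt{\frac{n^mT}{mk}}\Big\}.$$
*Moreover, $\mathcal R\ge c\sqrt T$ for all $k\ge2$, $B\ge1$ and $L\ge3B$.*

**Proof:** From $w_2,\dots,w_k$ form $m$ disjoint groups, each made of $n$ disjoint pairs. Under $P_0$, draw independently a uniform sign $\zeta$ and, for each group $j$, a uniform keyword $K_j$ of that group and a uniform integer $M_j\in\{B,\dots,2B-1\}$. The day lists $M_j$ copies of $K_j$ for $j=1,\dots,m$. If $\zeta=1$, it ends with $B$ copies of $w_1$.

Let $Y$ be the number of marked queries other than $w_1$. If $b_1=1$, the profit is
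$$\tfrac12+\tfrac\zeta2\max\{0,1-Y/B\}.\tag{5}$$
Lowering $b_1$ can only lower the profit, so $f_0\le1/2$.

The hidden $\omega$ gives opposite signs to the two keywords of each pair, uniformly and independently over the pairs. Let
$$g_\omega=\gamma\,\zeta\prod_{j}\omega(K_j),\qquad\gamma=\min\Big\{\frac12,\sqrt{\frac{n^m}{56mkT}}\Big\}.$$

*The first condition of Lemma 4.* Consider the policy that buys exactly $w_1$ and the negative keywords. It has $Y=0$ if all $K_j$ are positive, and $Y\ge B$ otherwise. By (5), it earns $\frac12+\gamma2^{-m-1}$ under $P_\omega$. On the other hand, reversing the signs in the first group negates $g_\omega$. So every fixed policy has $f_\omega(b)\le f_0(b)\le1/2$ with probability at least $1/2$. The condition holds with $\Delta=\gamma2^{-m-1}$.

*The second condition of Lemma 4.* The profit is determined by $\zeta$, $Y$ and the independent marks of $w_1$. Write $K=(K_1,\dots,K_m)$. Let $J$ be the tuple of pairs containing these keywords, which is uniform over $n^m$ values.

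As a function of $\omega$, the quantity $E_0[\prod_j\omega(K_j)\mid Y=y]$ is a linear combination of orthonormal products of signs, one for each value of $J$. The coefficient for $J$ has absolute value at most $\Pr[J\mid Y=y]$. The mean square of this function is therefore at most $\max_J\Pr[J\mid Y=y]$. Averaging over $y$ gives
$$\operatorname{Avg}_\omega I_\omega(b)\le\frac{\gamma^2}{n^m}\sum_y\max_J\Pr[Y=y\mid J]\le\frac{\gamma^2}{n^m}\sum_y\max_K\Pr[Y=y\mid K].$$

Divide the tuples $K$ into at most $k$ classes according to the largest marking probability $\lambda$ of their keywords. We show that each class contributes at most $7m$ to the last sum. A class with $\lambda=0$ contributes 1.

For $\lambda>0$, condition on the numbers of marks in all blocks except one with marking probability $\lambda$. For every $x\ge0$ we have $\sum_{M\ge0}\Pr[\mathrm{Bin}(M,\lambda)=x]=1/\lambda$. Hence
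$$\Pr[Y=y\mid K]\le\min\{1,1/(B\lambda)\}.$$
With $\mu=2mB\lambda$, the values $y<2\mu$ thus contribute at most $1+4m$. Also $E[2^Y\mid K]\le e^\mu$, so the remaining values contribute at most $\sum_{y\ge2\mu}2^{-y}e^\mu\le2$.

It follows that $\operatorname{Avg}_\omega I_\omega(b)\le7mk\gamma^2n^{-m}\le1/(8T)$. Lemma 4 gives the first bound.

For the second bound, use a single group containing only $w_2$. Let $\omega$ be a uniform sign, $g_\omega=\gamma\zeta\omega$ and $\gamma=(8T)^{-1/2}$. Then $I_\omega(b)\le\gamma^2$. For $b_1=1$, (5) gives $f_\omega(b)=\frac12+\frac12\gamma\omega x$, where $x=E\max\{0,1-Y/B\}$ ranges over $[0,1]$ as $b_2$ varies. So every policy is at least $\gamma/4$ below the optimum for one of the two signs, and Lemma 4 applies. ∎

For $k\ge5$, the choice $m=2$ already gives $\Omega(\min\{T,\sqrt{kT}\})$ against all algorithms. For large $k$, the choice $m=\lfloor(k-1)/16\rfloor$ gives $2^{\Omega(k)}\sqrt T$ once $T\ge8^m$.

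**Corollary 2** *Fix $\alpha>0$ and let $m=1+\lceil1/\alpha\rceil$. If $k\ge T^\alpha$ and $L\ge(2m+1)B$, then $\mathcal R=\Theta_\alpha(T)$ for every budget. In particular, the regret is linear when $k\ge T^{1/3}$ and $L\ge9B$.*

**Proof:** The regret is always at most $T$. If $k>2m$, then $n\ge k/(8m)$, so $n^m/(mk)=\Omega_\alpha(k^{m-1})=\Omega_\alpha(T)$. If $k\le2m$, then $T$ is bounded in terms of $\alpha$, and the bound $c\sqrt T$ suffices. ∎

## 3.2 Prefix policies

The barrier at $k=T^{1/3}$ also disappears in the restricted game analyzed in [1]. Prefix $i$ is the policy that buys exactly $w_1,\dots,w_i$.

**Claim 9** *Let $B$ be even, $L\ge3B/2$ and $3\le k\le T$. Every algorithm that selects only prefixes has worst-case regret $\Omega(\sqrt{kT})$ against the best prefix.*

**Proof:** Let $W_i$ be a block of $B/2$ copies of $w_i$, with $W_{k+1}$ empty. Choose $j$ uniformly from $\{2,\dots,k\}$. A day is $(W_1,W_2)$ with probability $1/2$, is $(W_j,W_{j+1},W_1)$ with probability $\delta$, and is $(W_1)$ otherwise.

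On a day of the second kind, prefix $j$ earns $3/4$ and every other prefix earns $1/2$. So each prefix $i\ge2$ earns $3/4$ with probability $\frac12+\delta\mathbf 1[i=j]$, and $1/2$ otherwise. Prefix 1 always earns $1/2$, so selecting it brings neither profit nor information.

Up to an affine change of rewards, this is the instance of [4, proof of Theorem 5.1]: there are $k-1$ Bernoulli arms, and one random arm has its mean raised from $\frac12$ to $\frac12+\delta$. It is shown there that $\delta=\frac14\sqrt{(k-1)/T}$ forces regret $\Omega(\sqrt{kT})$. ∎

# Chapter 4. Solving the Online Problem

We now match both terms of Theorem 7. For large budgets it suffices to run a bandit algorithm on a grid. For small budgets we use the fact that random marking makes the expected profit smooth at scale $B^{-1/2}$.

## 4.1 Grid policies

Let $\rho=\lceil L/B\rceil$ and $\ell=1+\ln\rho$. For $\varepsilon\in(0,1]$ define
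$$\Gamma_\varepsilon=\Big\{\frac{(1+\varepsilon)^j-1}{\rho}:j=0,1,\dots\Big\}\cap[0,1],\qquad\mathcal A_\varepsilon=\{1\}\times\Gamma_\varepsilon^{\,d}.$$
Then $|\Gamma_\varepsilon|\le1+\ln(1+\rho)/\ln(1+\varepsilon)\le3\ell/\varepsilon$.

**Lemma 10** *For every policy $b$ there is $b'\in\mathcal A_\varepsilon$ such that $f_s(b')\ge f_s(b)-2\varepsilon$ for every day $s$.*

**Proof:** Marking one more query of $w_1$ either changes nothing, adds a purchase, or replaces a purchase by one that is at least as profitable. So we may assume $b_1=1$.

Round the other coordinates down to $\Gamma_\varepsilon$. Then $b_i\ge b_i'\ge(1-\varepsilon)b_i-\varepsilon/\rho$ for all $i$. If the $j$-th query of $s$ is $w_{i(j)}$, then
$$f_s(b)=\sum_jv_{i(j)}\,b_{i(j)}\,\Pr\nolimits_b[\text{fewer than }B\text{ marks before position }j].$$
Passing from $b$ to $b'$ can only increase each of these probabilities. The normalization gives $\sum_jv_{i(j)}\le\rho$. Hence $f_s(b')\ge(1-\varepsilon)f_s(b)-\varepsilon$. ∎

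**Claim 11** *For all parameters, $\mathcal R\le C\ell\,T^{k/(k+1)}$.*

**Proof:** The algorithm INF of Audibert and Bubeck [13] has expected regret $O(\sqrt{NT})$ on $N$ arms with rewards in $[0,1]$ fixed in advance. It applies here because all marks can be sampled in advance.

Let $\varepsilon=3\ell\,T^{-1/(k+1)}$. If $\varepsilon>1$, the claim is trivial. Otherwise run INF on $\mathcal A_\varepsilon$, which has at most $T^{(k-1)/(k+1)}$ elements, and add the loss $2\varepsilon T$ from Lemma 10. ∎

Running INF on the $k$ prefixes also shows that Claim 9 is tight.

## 4.2 Polynomial approximation of the profit

Let $\mathcal A=\mathcal A_{1/T}$. We follow Bernstein's classical method, deriving a polynomial approximation from a bound in the complex domain.

**Lemma 12** *There is a map $\phi:\mathcal A\to\mathbb R^n$ with $n\le\big(Ck\sqrt B\ln^2(2LT)\big)^{d}$ and the following property. For every day $s$ there is $x_s\in\mathbb R^n$ such that $|f_s(b)-\langle\phi(b),x_s\rangle|\le T^{-2}$ for all $b\in\mathcal A$.*

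**Proof:** The nonzero points of $\Gamma_{1/T}$ lie in $[1/(\rho T),1]$. So $\Gamma_{1/T}$ is covered by at most $J=2+\log_2(\rho T)$ intervals $[a/2,a]$, where $a$ is zero or a power of $1/2$. Fix a box $\prod_{i\ge2}[a_i/2,a_i]$ of such intervals. Substitute $b_1=1$ and
$$b_i=a_i(3+\cos\theta_i)/4\qquad(i\ge2)$$
into the polynomial $f_s$. The result $F(\theta)$ is entire, and it is even and $2\pi$-periodic in each variable.

Let $y=1/(2\sqrt B)$, so that $\cosh y\le1+1/(4B)$. We claim that $|F(\theta)|\le2$ whenever all $|\operatorname{Im}\theta_i|\le y$. For such $\theta$ we have $|b_i|\ge a_i/4$ and
$$|b_i-a_i/2|+|b_i-a_i|=\tfrac{a_i}2\cosh(\operatorname{Im}\theta_i).$$
The triangle inequality gives $|b_i|+|1-b_i|\le1+a_i/(8B)$. Hence
$$\Big(1-\frac1{2B}\Big)|b_i|+|1-b_i|\le1,\tag{6}$$
and this also holds for $i=1$.

Consider the binary tree that reveals the marks in order and stops after $B$ marks or at the end of the day. At a query of $w_i$, give weight $b_i$ to the marked branch and $1-b_i$ to the other. Then $f_s(b)$ is the sum, over the leaves, of a profit in $[0,1]$ times the product of the weights on the path. If we replace the weights by the two terms of (6), these products sum to at most 1. Each path has at most $B$ marked branches, so $|F|\le(1-\frac1{2B})^{-B}\le2$, as claimed.

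Shifting the contours of integration bounds the Fourier coefficient of $F$ at $j\in\mathbb Z^d$ by $2e^{-y\|j\|_1}$. The absolute values of the coefficients with $\|j\|_\infty\ge D$ therefore sum to at most
$$2e^{-yD/2}\Big(\sum_{j\in\mathbb Z}e^{-y|j|/2}\Big)^d\le2e^{-yD/2}(9\sqrt B)^d .$$
This is at most $T^{-2}$ for $D=\lceil4\sqrt B\,\ln(2T^2(9\sqrt B)^d)\rceil$. Since $F$ is even in each variable, the remaining terms form a polynomial of degree less than $D$ in each $b_i$.

Assign each point of $\mathcal A$ to one box that contains it. The coordinates of $\phi$ are the $D^d$ monomials, each multiplied by the indicator of the points assigned to a box. This gives $n\le(JD)^d$. ∎

**Claim 13** *For all parameters, $\mathcal R\le C_k\,B^{(k-1)/4}\sqrt T\,\ln^k(2LT)$, where $C_k$ depends only on $k$.*

**Proof:** By Lemma 10, restricting to $\mathcal A$ costs at most 2 in total. By Lemma 12, the restricted problem is a linear bandit up to an error of $T^{-2}$. Lemma 14 in Appendix A bounds its regret by $(\ln|\mathcal A|+3)\sqrt{nT}+4$. Substitute the bound on $n$ and $\ln|\mathcal A|\le d\ln(3\ell T)$. ∎

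## 4.3 The minimax regret

**Corollary 3** *Fix $k\ge2$. For all $B,T\ge1$ and $L\ge4B+1$,*
$$\mathcal R=\tilde\Theta\Big(\min\big\{B^{(k-1)/4}\sqrt T,\ T^{k/(k+1)}\big\}\Big),$$
*where the hidden factors are constants and powers of $\ln(2LT)$, both depending only on $k$. If moreover $B\ge C_0k^2T^{2/(k+1)}$, then, with absolute constants,*
$$\frac ck\,T^{k/(k+1)}\ \le\ \mathcal R\ \le\ C\big(1+\ln\lceil L/B\rceil\big)\,T^{k/(k+1)}.$$

**Proof:** The upper bounds are Claims 11 and 13. If $B\ge\max\{C_0k^2,4\ln T\}$, the lower bounds are Theorem 7. Otherwise $B^{(k-1)/4}$ is absorbed in the hidden factors, and the bound $c\sqrt T$ of Theorem 8 suffices. ∎

# Appendix A

The following is the standard exponential weights analysis for linear bandits (see [14]). We include it because our rewards are random and only approximately linear.

**Lemma 14** *Let $\mathcal A$ be finite and $\phi:\mathcal A\to\mathbb R^n$. Suppose that selecting $b$ on day $t$ gives a reward in $[0,1]$ with conditional mean $f_t(b)$. Suppose also that the $f_t$ are fixed in advance and that $|f_t(b)-\langle\phi(b),x_t\rangle|\le T^{-2}$ for some vectors $x_t$. Then some algorithm has regret at most $(\ln|\mathcal A|+3)\sqrt{nT}+4$.*

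**Proof:** We may assume that the vectors $\phi(b)$ span $\mathbb R^n$. We may also assume $T\ge4n$, since otherwise the bound is trivial.

For a distribution $p$ on $\mathcal A$, let $S_p=\sum_bp(b)\phi(b)\phi(b)^\top$. By the Kiefer–Wolfowitz theorem [15], there is a distribution $\mu$ with $\phi(b)^\top S_\mu^{-1}\phi(b)\le n$ for all $b$.

Let $\eta=(nT)^{-1/2}$. On day $t$, draw $b^t$ from $p_t=(1-\eta n)q_t+\eta n\mu$, where
$$q_t(b)\propto\exp\Big(\eta\sum_{t'<t}\hat f_{t'}(b)\Big),\qquad\hat f_t(b)=r_t\,\phi(b)^\top S_{p_t}^{-1}\phi(b^t).$$

Since $S_{p_t}\succeq\eta nS_\mu$, we have $|\phi(b)^\top S_{p_t}^{-1}\phi(b')|\le1/\eta$ for all $b,b'$. Thus $|\eta\hat f_t|\le1$, and the conditional mean of $\hat f_t(b)$ is within $T^{-2}(1+1/\eta)\le2/T$ of $f_t(b)$. Since $q_t\le2p_t$, the conditional mean of $\sum_bq_t(b)\hat f_t(b)^2$ is at most
$$\sum_bq_t(b)\,\phi(b)^\top S_{p_t}^{-1}\phi(b)\le2n.$$

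The usual potential argument, using $e^x\le1+x+x^2$ for $|x|\le1$, gives for every $b^*\in\mathcal A$
$$\sum_t\hat f_t(b^*)-\sum_{t,b}q_t(b)\hat f_t(b)\le\frac{\ln|\mathcal A|}\eta+\eta\sum_{t,b}q_t(b)\hat f_t(b)^2 .$$
In expectation, the right side is at most $(\ln|\mathcal A|+2)\sqrt{nT}$. The bias adds at most 4. Drawing from $p_t$ in place of $q_t$ adds at most $\eta nT=\sqrt{nT}$. ∎
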